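\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myalgorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AGAS}{\textsc{agas}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}

\title{\bf Energy barriers to consensus on boundaries of convex bodies}
\author{Claude}
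\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient descent flow for consensus converges almost globally on spheres of dimension at least two, and it has been suggested that boundaries of convex sets behave similarly. This paper gives a guarantee that depends on convexity alone. Take any connected, undirected, weighted network on the boundary of any convex body in $\R^d$, $d\geq3$. We show that every configuration can be moved continuously to consensus while the quadratic disagreement grows by a factor of at most $1+Cd^{-c}$, where $C,c>0$ are absolute constants. The worst-case factor is at least $1+1/(2d+1)$, and there is no uniform bound for $d=2$ or without convexity. If the boundary is smooth, then some potential within such a factor of the disagreement has an almost globally convergent flow, although that flow need not be distributed. Under the unmodified flow, a network reaches consensus almost globally on all analytic, positively curved boundaries of convex bodies if and only if it has at most $d$ agents.
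\end{abstract}

\section{Introduction}

\noindent A basic way to seek consensus on a nonlinear space is to let the agents descend the sum of squared distances between neighbors \cite{sarlette}. Whether this succeeds depends on the space. The consensus manifold is almost globally asymptotically stable (\AGAS) for all connected networks on spheres of dimension at least two \cite{sphere} and on most real Stiefel manifolds \cite{stiefel,mcrae}, but not on multiply connected manifolds \cite{multiply}. Markdahl \cite{source} extends the result on spheres to hypersurfaces that satisfy a curvature inequality, and shows that the inequality forces the hypersurface to bound a convex set. He suggests that strong convergence results may hold on such boundaries, and leaves the case of an arbitrary convex set open.

The later results that we know of concern other properties or other algorithms. Boundedness of trajectories on boundaries of unbounded convex sets is studied in \cite{counter}. A discrete-time algorithm on star boundaries is studied in \cite{star}. In geometry, Cheng \cite{cheng} constructs convex hypersurfaces that carry stable geodesic nets, which indicates that convexity does not rule out spurious minima. Indeed, Proposition \ref{prop:threshold} shows that every connected network with more than $d$ agents has a stable equilibrium outside of consensus on some analytic convex hypersurface in $\R^d$.

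This paper asks how deep such minima can be. Depth governs the escape from a local minimum under noise \cite{hajek}. It also limits control design, since it bounds from below the overshoot in disagreement of every protocol that moves the agents continuously to consensus. Our main result, Theorem \ref{th:main}, states that on the boundary of any convex body in $\R^d$, $d\geq3$, the depth of a minimum is at most $Cd^{-c}$ times its disagreement. The constants do not depend on the body, the number of agents, the graph, or the weights. The body may have corners and flat faces, and may be arbitrarily eccentric. The worst relative depth is at least $1/(2d+1)$, so it decays polynomially and is never zero. In this sense the behavior of the sphere extends to all convex bodies in the limit of high dimension, but in no fixed dimension.

The theorem concerns the landscape, and does not claim that the original flow escapes from its minima. The constants that our proof yields are poor, and we do not determine the best exponent.

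Several ideas in the proof come from elsewhere. Moving all agents along the tangential part of one vector is the variation used in \cite{lawson,sphere,source}. We use it at finite amplitude, where curvature is not needed. Placing a singularity at random goes back to the deformation theorem of Federer and Fleming \cite{federer}. Changing the degree of a map by inserting a concentrated sphere is familiar from the theory of harmonic maps \cite{brezis}. The work lies in making such constructions uniform over all shapes, and in making their cost vanish as $d$ grows.

\section{Preliminaries}

\noindent A convex body $K\subset\R^d$ is a compact convex set with nonempty interior. We write $\M=\partial K$, and $|\cdot|$ for the Euclidean norm. The nearest point map onto $K$ is $1$-Lipschitz and sends $\R^d\setminus\inte K$ onto $\M$. If $0\in\inte K$, then the gauge $\gamma(x)=\min\{t\geq0\,|\,x\in tK\}$ is convex and positively homogeneous. Let $\sat(t)=\min\{1,\max\{0,t\}\}$, $t_\pm=\max\{\pm t,0\}$, and
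\[
\Lip F(x)=\limsup_{x'\to x}\frac{|F(x')-F(x)|}{|x'-x|}.
\]
The letter $C$ denotes absolute constants that may change between occurrences.

We use two classical results. The first is John's theorem \cite{ball}. If the unit ball is the ellipsoid of largest volume in a convex body of dimension $n$, then there is a random contact point $u$ of the two boundaries with $\Ex u=0$ and $\Ex uu^\top=I/n$.

The second is the Hardy--Littlewood maximal inequality \cite{stein}. For a finite measure $\nu$ on $\R^2$, let $\nu^*(p)=\sup_{r>0}\nu(p+[-r,r]^2)/(4r^2)$. Then, for $t>0$ and any nonincreasing $\phi\geq0$,
\begin{equation}\label{eq:HL}
\operatorname{area}\{\nu^*>t\}\leq\frac{9\nu(\R^2)}{t},\qquad
\int\phi(|z-p|_\infty)\,d\nu(z)\leq\nu^*(p)\int\phi(|z|_\infty)\,dz.
\end{equation}
The second inequality follows by writing $\phi$ as a superposition of indicator functions.

\begin{definition}[\AGAS]
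A set of equilibria of a flow on a compact manifold is \AGAS{} if it is Lyapunov stable and attracts all initial conditions outside of a set of measure zero.
\end{definition}

\section{The consensus seeking flow}

\noindent A network is a connected undirected graph $(\mathcal V,\mathcal E)$ on $N\geq2$ nodes with a weight $a_{ij}>0$ on each edge. A configuration is a tuple $\x=(x_i)_{i=1}^N$. Its disagreement is
\[
V(\x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}a_{ij}|x_i-x_j|^2 .
\]
We regard $V$ as a function on $(\R^d)^N$, where $\sqrt V$ is a seminorm. Its zero set in $\M^N$ is the consensus manifold $\Con=\{\x\in\M^N\,|\,x_1=\dots=x_N\}$.

\begin{myalgorithm}[\cite{sarlette,source}]\label{algo}
Let $\M$ be smooth, with outward unit normal $n_i$ at $x_i$. The gradient descent flow of $V$ on $\M^N$ is
\[
\dot x_i=(I-n_in_i^\top)\sum_{j:\{i,j\}\in\mathcal E}a_{ij}(x_j-x_i).
\]
\end{myalgorithm}

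At an equilibrium, $\sum_ja_{ij}(x_i-x_j)=\lambda_in_i$ for some scalars $\lambda_i$. Convexity and summation over $i$ give
\begin{equation}\label{eq:balance}
\lambda_i=\sum_ja_{ij}\langle x_i-x_j,n_i\rangle\geq0,\qquad\sum_i\lambda_in_i=0.
\end{equation}
Since the graph is connected, the $\lambda_i$ all vanish only if $\x\in\Con$.

Our examples use the regular simplex. Take unit vectors $\nu_0,\dots,\nu_d\in\R^d$ with $\langle\nu_k,\nu_l\rangle=-1/d$ for $k\neq l$. Let $s_k(y)=1-\langle\nu_k,y\rangle$, so that $\sum_ks_k=d+1$. The simplex is $\Delta=\{y\,|\,s_k(y)\geq0\text{ for all }k\}$, and its facet $\Delta_k$ is given by $s_k=0$. No point lies on all facets.

\begin{proposition}\label{prop:threshold}
Fix a network and $d\geq2$. If $N\leq d$, then $\Con$ is \AGAS{} under Algorithm \ref{algo} on every analytic boundary of a convex body with positive definite second fundamental form. If $N>d$, then there is such a boundary on which the flow has an exponentially stable equilibrium outside of $\Con$.
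\end{proposition}

\begin{proof}
Let $N\leq d$ and let $\x\notin\Con$ be an equilibrium. By \eqref{eq:balance}, the normals span at most $d-1$ dimensions, so some $w\neq0$ is tangent to $\M$ at every $x_i$. The Hessian of $V$ on $\M^N$ is the form
\begin{equation}\label{eq:hess}
\sum_{\{i,j\}\in\mathcal E}a_{ij}|v_i-v_j|^2-\sum_i\lambda_i\mathrm{II}_i(v_i,v_i),
\end{equation}
where $\mathrm{II}_i$ is the second fundamental form at $x_i$. It is negative at $v_1=\dots=v_N=w$, so $\x$ is exponentially unstable. We conclude as in \cite{source}. Each trajectory of an analytic gradient flow on a compact manifold converges to a point \cite{lageman}, and the exponentially unstable equilibria of a pointwise convergent flow attract a set of measure zero \cite{freeman}. Stability of $\Con$ follows with $V$ as Lyapunov function.

Let $N>d$. Choose a surjection $k:\mathcal V\to\{0,\dots,d\}$ and let $\x$ minimize $V$ on $\prod_i\Delta_{k(i)}$. Then $\x\notin\Con$. Let $\bar x_i\in\Delta$ be the weighted mean of the neighbors of $i$. Its orthogonal projection on the hyperplane of $\Delta_{k(i)}$ has $s_l=s_l(\bar x_i)+s_{k(i)}(\bar x_i)/d\geq0$ for $l\neq k(i)$. The projection hence lies in the facet and equals $x_i$.

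Suppose that some $x_i$ lies on two facets. Then $s_{k(i)}(\bar x_i)=0$, so $x_i=\bar x_i$, and every neighbor of $i$ lies on all the facets that contain $x_i$. Repeating this along the edges shows that all agents lie on the same facets, and thus on all facets. This is impossible. Each $x_i$ is therefore in the relative interior of its facet. There $\mathrm{II}_i=0$, and \eqref{eq:hess} is positive definite because the $\nu_k$ span $\R^d$.

For large $t$, the hypersurface $\sum_ke^{-ts_k}=1$ is analytic, convex, and positively curved, since the left-hand side has a positive definite Hessian. Near a relative interior point of $\Delta_k$ its equation reads $s_k=-t^{-1}\log(1-\sum_{l\neq k}e^{-ts_l})$. It hence converges to the facet, with all derivatives, as $t\to\infty$. The nondegenerate minimum persists by the implicit function theorem.
\end{proof}

\section{Energy barriers}

\subsection{Main result}

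\begin{definition}
The barrier $B(\x)$ of $\x\in\M^N\setminus\Con$ is the infimum of $\max_tV(\x(t))/V(\x)$ over all continuous paths in $\M^N$ from $\x$ to $\Con$. Let $B_d$ be the supremum of $B(\x)$ over all convex bodies in $\R^d$, all networks, and all such configurations.
\end{definition}

If $\Con$ is \AGAS{} under Algorithm \ref{algo}, then $B(\x)=1$ for every $\x$, because the components of open sublevel sets of $V$ are forward invariant.

\begin{theorem}\label{th:main}
There are absolute constants $C,c>0$ such that, for all $d\geq3$,
\[
1+\frac1{2d+1}\leq B_d\leq1+Cd^{-c}.
\]
\end{theorem}

The restriction on $d$ is needed. A cycle of $N\geq3$ equally spaced agents on the unit circle, with unit weights, has $V\leq2\pi^2/N$. Its winding number can only change when two neighbors are antipodal, and then $V\geq2$. Hence $B_2=\infty$.

Convexity cannot be dropped either. Consider a closed hypersurface whose part over the unit ball of $\R^{d-1}$ consists of the two graphs $v\mapsto\pm(\eps+|v|^2)$. Two agents that face each other at $v=0$ are at distance $2\eps$, and must separate to distance $1$ before they can meet.

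\begin{corollary}\label{cor}
Let $\M$ be the $C^\infty$ boundary of a convex body in $\R^d$, $d\geq3$, and let $B>B_d$. For every network there is a smooth function $U$ on $\M^N$ with $V/B\leq U\leq BV$, and with $U=V$ near $\Con$, such that $\Con$ is \AGAS{} under the gradient descent flow of $U$.
\end{corollary}

We do not claim that $U$ is a sum over edges.

\begin{proof}
Near $\Con$ the normals $n_i$ are almost equal. By \eqref{eq:balance}, there is a $v_0>0$ such that all critical points in $\{V\leq v_0\}$ belong to $\Con$. By Sard's theorem we may choose regular values $v_0<\dots<v_L$ with $v_L>\max V$ and $v_l/v_{l-1}\leq B/B_d$. Let $\Omega_l$ be the component of $\{V\leq v_l\}$ that contains $\Con$. On the shell $S_l=\Omega_l\setminus\inte\Omega_{l-1}$ we have $v_{l-1}/B_d\leq V\leq v_l$, by the definition of $B_d$.

Every component of $S_l$ meets $\partial\Omega_{l-1}$, that is, $H_0(S_l,\partial\Omega_{l-1})=0$. Under this condition all critical points of index zero of a Morse function can be cancelled \cite[Theorem 8.1]{milnor}. So there is a Morse function $S_l\to[v_{l-1},v_l]$ that agrees with $V$ near $\partial S_l$ and has no such points. Let $U$ consist of these functions and of $V$ on $\Omega_0$. Then $V/B\leq U\leq BV$. Outside of $\Con$, the critical points of $U$ are finitely many, and their stable manifolds have positive codimension. All other trajectories approach $\Con$, which is stable with $U$ as Lyapunov function.
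\end{proof}

The rest of the paper proves Theorem \ref{th:main}. We start with the lower bound.

\begin{proof}[Proof of the lower bound]
Take the complete graph on $\{0,\dots,d\}$ with unit weights and put $x_i=\nu_i\in\Delta_i$. Here $V$ is proportional to $\sum_i|x_i-\bar x|^2$, where $\bar x$ is the centroid. This sum starts at $d+1$. On a path to $\Con$ there is a first time at which some agent lies on a second facet, say $x_0\in\Delta_0\cap\Delta_1$. At that time write $s_i=s_i(\bar x)\geq0$. Then $|x_i-\bar x|\geq s_i$ for all $i$. Moreover,
\[
\langle x_0-\bar x,s_0\nu_0+s_1\nu_1\rangle=s_0^2+s_1^2\geq|s_0\nu_0+s_1\nu_1|^2,
\]
so $|x_0-\bar x|^2\geq s_0^2+s_1^2$. The Cauchy--Schwarz inequality gives
\[
\sum_i|x_i-\bar x|^2\geq2s_1^2+\sum_{i\neq1}s_i^2\geq\frac{(d+1)^2}{d+1/2}=\Bigl(1+\frac1{2d+1}\Bigr)(d+1).\qedhere
\]
\end{proof}

\subsection{Paths in the exterior}

\noindent For the upper bound we let the agents leave $\M$. The network may then be pictured as an elastic net from which the body is to be removed.

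\begin{lemma}\label{le:ext}
Suppose that a path in $(\R^d\setminus\inte K)^N$ on which $V\leq v$ leads from $\x\in\M^N$ to $\x'$. Suppose also that all rays $x_i'+\R_+\theta$ miss $\inte K$, for some $\theta\neq0$. Then a path in $\M^N$ on which $V\leq v$ leads from $\x$ to $\Con$.
\end{lemma}

\begin{proof}
Translate $\x'$ along $\theta$ until all agents lie in a half-space that misses $K$. Then contract them linearly to their centroid. Neither step increases $V$. Apply the nearest point map to every agent along the whole path.
\end{proof}

Let $\mu_{\x}$ be the measure that spreads the mass $\frac12a_{ij}|x_i-x_j|^2$ uniformly over the chord $[x_i,x_j]$, for each edge. Its total mass is $V(\x)$. If a map $F$ is locally Lipschitz near the chords and $F(\x)=(F(x_i))_{i=1}^N$, then the Cauchy--Schwarz inequality on each chord gives
\begin{equation}\label{eq:chord}
V(F(\x))\leq\int(\Lip F)^2\,d\mu_{\x}.
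\end{equation}

\subsection{Punctures}

\noindent We now construct a motion that opens the net at one point and pulls it off a box. The box may be very long and very thin. To cope with thinness, the displacement depends on two coordinates only. To cope with length, it is spread over exponentially many scales around the puncture.

Let $y_1,y_2,y_3$ be the first coordinates of a point $y$ in an orthonormal basis $(e_l)$, and let $\pi y=(y_1,y_2)$. Fix $W\geq1$ and $H\geq2$, and set
\[
R=[-W,W]\times[-1,1],\qquad P=[-4W,-3W]\times[-1,1].
\]
For $p\in P$, $\tau\in[0,3]$, and $\pi y\neq p$, write $z=\pi y-p$, $r=|z|_\infty$, and $\rho=2\sat(\tau-1)$. Define
\begin{gather*}
\sigma=\max\Bigl\{1,\,2\min\Bigl\{\frac{e^{7W}}\rho,\frac1r,\frac{\rho^2}{r^3}\Bigr\}\Bigr\},\qquad
g=\min\Bigl\{7W,\Bigl(\log\frac\rho r\Bigr)_+\Bigr\},\\
\kappa_\tau(r)=\min\Bigl\{\frac{e^{7W}}\rho,\frac1r,\frac\rho{r^2}\Bigr\},
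\end{gather*}
with $\sigma=1$ and $g=\kappa_\tau=0$ if $\rho=0$. The motion is
\[
\Phi_\tau(y)=y+\bigl(g+(\tau-2)_+HW\bigr)e_1+(\sigma-1)z_2\,e_2+H\sat(\tau)\sat\Bigl(\frac{2-\sigma z_1}4\Bigr)e_3 .
\]
Note that $\Phi_0(y)=y$.

\begin{lemma}\label{le:cost}
The displacement $\Phi_\tau(y)-y$ is a locally Lipschitz function of $(\tau,z)$ for $z\neq0$, of norm at most $CHW$. Its pointwise Lipschitz constant is at most $CH(1+\kappa_\tau(r))$ in $z$ and $CHW(1+\kappa_\tau(r))$ in $\tau$. Moreover, $\kappa_\tau$ is nonincreasing and $\int_{\R^2}\kappa_\tau(|z|_\infty)^2\,dz\leq64W$.
\end{lemma}

\begin{proof}
The three terms in the minima that define $\sigma$ and $\kappa_\tau$ are active for $r\leq e^{-7W}\rho$, for $e^{-7W}\rho\leq r\leq\rho$, and for $r\geq\rho$, respectively. In each range,
\[
(\sigma-1)r\leq2,\quad\sigma\leq1+2\kappa_\tau,\quad r|\partial_r\sigma|\leq3\sigma,\quad r|\partial_\rho\sigma|\leq4\kappa_\tau,\quad|\partial_rg|,|\partial_\rho g|\leq\kappa_\tau .
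\]
These give the bounds on the displacement. For $\rho>0$, integration against the area element $8r\,dr$ over the three ranges gives $4+56W+4\leq64W$.
\end{proof}

Call a point $y$ \emph{free} for $K$ if $\pi y\notin6R$, or if the plane $y+\operatorname{span}\{e_1,e_2\}$ misses $\inte K$.

\begin{lemma}\label{le:safe}
Let $K\subset\{y\,|\,\pi y\in R,\ |y_3|\leq1\}$. Suppose that $\pi y\neq p$, $|y_1|\leq(H-1)W$, and $|y_3|\leq H-1$. Then the first coordinate of $\Phi_3(y)$ is at least $W$. If $y$ is free for $K$, then $\Phi_\tau(y)\notin\inte K$ for all $\tau$.
\end{lemma}

\begin{proof}
The first claim follows from $y_1+HW\geq W$. For the second, suppose first that $r\geq2$, so that $\sigma=1$ and $g=0$.
\begin{itemize}
\item If $|z_2|\geq2$, then the second coordinate stays at $y_2$, and $|y_2|\geq1$.
\item If $z_1\leq-2$, then the first coordinate is at most $-W$ for $\tau\leq2$, and the third is at least $1$ for $\tau\geq1$.
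\item If $z_1\geq2$ and $|z_2|<2$, then $y$ only moves in the direction $e_1$. Since $y_1\geq-4W$ and $|y_2|\leq3$, either $y_1>6W$ or the plane through $y$ misses $\inte K$.
\end{itemize}
Now suppose that $r<2$. Then $-6W\leq y_1\leq-W$ and $\pi y\in6R$, so the plane through $y$ misses $\inte K$.
\begin{itemize}
\item If $r>\rho$, then $\tau<2$ and $g=0$, so the first coordinate is at most $-W$.
\item If $r<e^{-7W}\rho$, then $g=7W$, so the first coordinate is at least $W$.
\item Otherwise $\tau>1$ and $|\sigma z|_\infty=2$. If $|\sigma z_2|=2$, then the second coordinate $p_2+\sigma z_2$ has modulus at least $1$. If $\sigma z_1=-2$, then the third coordinate is at least $1$. If $\sigma z_1=2$, then $\Phi_\tau(y)$ lies in the plane through $y$.\qedhere
\end{itemize}
\end{proof}

\subsection{A bound in every dimension}

\begin{proposition}\label{prop:const}
There is an absolute constant $C_0$ such that $B_d\leq C_0$ for all $d\geq3$.
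\end{proposition}

\begin{proof}
Form a triangle from a diameter of $K$ and a point of $K$ farthest from the line of that diameter. Let $e_1$ point along the diameter and $e_2$ along the altitude. Scale so that the altitude is $4/5$, and put $W=\frac54\operatorname{diam}K\geq1$. The base is the longest side, so the triangle contains a rectangle with sides $2W/5$ and $2/5$ parallel to $e_1$ and $e_2$. Place the origin at its center. Then
\[
\tfrac15R\times\{0\}\subset K\subset\{y\,|\,\pi y\in R,\ |y_3|\leq1\}.
\]

Dilate $\x$ continuously to $\x'=36\x$. Since $0\in K$, no agent enters $\inte K$. Every $x_i'$ is free. Otherwise $\pi x_i'\in6R$ and $x_i'+\xi\in\inte K$ for some $\xi\in7R\times\{0\}$. Then $-\xi/35\in K$, and
\[
x_i=\tfrac1{36}(x_i'+\xi)+\tfrac{35}{36}(-\xi/35)\in\inte K,
\]
which is a contradiction.

Let $\nu$ be the image of $\mu_{\x'}$ under $\pi$. The rectangle $P$ has area $2W$. By \eqref{eq:HL} it contains a point $p$, off the projected chords, with $\nu^*(p)\leq5V(\x')/W$. Take $H=37$. By \eqref{eq:chord}, Lemma \ref{le:cost}, and \eqref{eq:HL},
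\[
V(\Phi_\tau(\x')-\x')\leq C\bigl(V(\x')+64W\nu^*(p)\bigr)\leq CV(\x')
\]
for all $\tau$ simultaneously. Hence $V(\Phi_\tau(\x'))\leq C_0V(\x)$. By Lemma \ref{le:safe}, we may apply Lemma \ref{le:ext} with $\theta=e_1$.
\end{proof}

\section{High dimensions}

\noindent To obtain a factor close to one, we dilate the configuration slightly and translate it in a random direction. Translation costs nothing, and any given agent is unlikely to run into $K$. The agents that would do so must be moved aside first. This is cheap provided that the displacement is not much longer than the distance over which it is switched off, so it has to be adapted to the smallest scales of $K$.

Let $A$ be a large integer, to be fixed at the end. Set
\[
\eps=d^{-1/A^4},\qquad D_l=\eps^{-A^l}\quad(0\leq l\leq4),
\]
so that $D_0=1/\eps$ and $D_4=d$. Throughout this section, $d$ exceeds a threshold that depends only on $A$.

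\subsection{Thin directions}

\noindent Start with $Y_0=\{0\}$. Let $K_l$ be the orthogonal projection of $K$ on $Y_l^\perp$, and let $r_l$ be its inradius. If $l<3$ and $K_l$ has width at most $D_{l+1}r_l$ along some unit vector $f_l\in Y_l^\perp$, put $Y_{l+1}=Y_l+\R f_l$ and continue. Otherwise stop and put $m=l$. Write
\[
Y=Y_m,\quad X=Y^\perp,\quad K'=K_m,\quad D=D_m,\quad\eta=2/D_{m+1}=2D^{-A}.
\]
Scale so that $r_0\leq\dots\leq r_m=1$. Points are written $x=b+y$ with $b\in X$ and $y\in Y$.

The notation $\alpha\lesssim\alpha'$ means $\alpha\leq D^C\alpha'$, where \emph{the exponent $C$ does not depend on $A$}. Thus $1/\eps\lesssim1$. Since $D\geq1/\eps\to\infty$ as $d\to\infty$, any constant that depends only on $A$ is also $\lesssim1$.

Equip $X$ with an inner product $(\cdot,\cdot)$ as follows. If $m<3$, it is the Euclidean one. If $m=3$, its unit ball is a translate of the ellipsoid of largest volume in $K'$. In both cases a unit ball $E$ of this inner product is inscribed in $K'$.

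Choose points of $K$ that project to the center of $E$ and to centers of largest balls in $K_0,\dots,K_m$. Place the origin at the mean of these at most five points. Then $K_l$ contains the ball of radius $r_l/5$ about the origin, and $K'$ contains the ball of radius $1/5$ for $(\cdot,\cdot)$.

Let $\gamma$ and $\gamma'$ be the gauges of $K$ and $K'$, so that $\gamma'(b)=\min_{y\in Y}\gamma(b+y)$. On $Y$ define the norm
\[
\|y\|=\max_{l<m}\frac{|\langle f_l,y\rangle|}{Dr_l}.
\]
Its unit ball $Q$ is a box that contains the projection of $K$ on $Y$. Note that $|y|\lesssim\|y\|$. If $m=0$, then all terms in $Y$ are zero.

\begin{lemma}\label{le:gauge}
For $b\in X$ and $y\in Y$,
\[
\max\{\|y\|,\gamma'(b)\}\leq\gamma(b+y)\lesssim\|y\|+\gamma'(b),\qquad\gamma'(b)\leq5\min\{|b|,(b,b)^{1/2}\}.
\]
\end{lemma}

\begin{proof}
Only the upper bound on $\gamma$ needs proof. We show by induction on $l\leq m$ that $\gamma\lesssim1$ on $Q\cap Y_l$ and on $K_l$. This is clear for $l=0$. Suppose that it holds for all $l'<l$. Since $\pm r_{l'}f_{l'}/5\in K_{l'}$, we get $\gamma\lesssim1$ on $Q\cap Y_l$. Any $v\in K_l$ has a lift $v+y\in K$ with $y\in Q\cap Y_l$. Hence $\gamma(v)\leq1+\gamma(-y)\lesssim1$.
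\end{proof}

Let $h(u)=\max_{b\in K'}(u,b)$ be the support function of $K'$.

\begin{lemma}\label{le:contact}
There is a random vector $u\in X$ with $(u,u)=1$, $\Ex u=0$, $\Ex h(u)=1$, and $\Ex(u,v)^2\leq\eta\,(v,v)$ for all $v\in X$. If $m<3$, it takes at most $d+1$ values.
\end{lemma}

\begin{proof}
We choose $u$ among the outward normals at the contact points of $E$ and $\partial K'$. If $b_0$ is the center of $E$, then $h(u)=1+(u,b_0)$, so $\Ex u=0$ implies $\Ex h(u)=1$. For $m=3$ the lemma is John's theorem, since $1/(d-3)\leq2/d=\eta$.

For $m<3$, the ball $E$ has maximal radius, so the origin is in the convex hull of the contact normals. Carath\'eodory's theorem gives a distribution on at most $d+1$ of them with mean zero. Let $\lambda$ be the largest eigenvalue of $\Ex uu^\top$, with unit eigenvector $v$. For $b\in K'$, the variable $s=1-\langle u,b-b_0\rangle$ is nonnegative with mean one. Hence
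\[
\lambda|\langle v,b-b_0\rangle|=|\Ex\langle u,v\rangle s|\leq1 .
\]
The width of $K'$ along $v$ is thus at most $2/\lambda$. It exceeds $D_{m+1}$ by the stopping rule, so $\lambda\leq\eta$.
\end{proof}

\subsection{A random translation}

\noindent Let $k=40A^3$. Draw independent copies $u_1,\dots,u_k$ of $u$ and condition on the following event: $|(u_a,u_{a'})|\leq1/(4k)$ for all $a\neq a'$ and, if $m<3$, every $u_a$ is a value of probability at least $d^{-2}$. By Lemma \ref{le:contact}, this event has probability at least
\[
1-8k^4\eta-k(d+1)/d^2\geq\tfrac12 .
\]
The conditioning therefore at most doubles the expectation of a nonnegative variable. Independently, draw $\xi_1,\dots,\xi_k$ uniformly from $[1,2]$ and set $\theta=\sum_a\xi_au_a$. Then
\begin{equation}\label{eq:theta}
(u_a,\theta)\geq\tfrac12\quad\text{for all }a,\qquad(\theta,\theta)^{1/2}\leq2k.
\end{equation}

The next function measures how far translation along $\theta$ can carry a point of the fiber $b+Y$ towards $K$:
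\[
\delta(b)=\sup_{y\in Y,\ t\geq0}\bigl[\min\{\gamma(b+y),2\}-\gamma(b+y+t\theta)\bigr].
\]
By Lemma \ref{le:gauge}, its Lipschitz constant is $\lesssim1$.

\begin{lemma}\label{le:rare}
For each $b\in2K'$ it holds that $\Pb(\delta(b)\geq\eps/2)\lesssim\eta^{1/3}$.
\end{lemma}

\begin{proof}
If $\delta(b)\geq\eps/2$, then $\gamma(b+y+t\theta)<\min\{\gamma(b+y),2\}-\eps/3$ for some $y$ and $t$. In particular $y\in2Q$. Since $\dim Y\leq3$, Lemma \ref{le:gauge} provides a fixed set of $\lesssim1$ points $y'\in2Q$ such that every $y\in2Q$ satisfies $\gamma(\pm(y-y'))\leq\eps/12$ for one of them. By a union bound, it suffices to estimate the probability that
\begin{equation}\label{eq:drop}
\gamma(x+t\theta)<\gamma(x)-\eps/6\quad\text{for some }t\geq0,
\end{equation}
where $x=b+y'$ is fixed. Note that $\gamma(x)\lesssim1$.

Let $\ell\leq\gamma$ be a linear functional with $\ell(x)=\gamma(x)$. On $X$ it has the form $(v,\cdot)$, and $(v,v)\leq\gamma(v)\lesssim(v,v)^{1/2}$. Lemma \ref{le:contact} then gives $\Ex\ell(\theta)^2\lesssim\eta$. Let $s=\gamma(x)h(u_1)-(u_1,b)$. Then $s\geq0$ and $\Ex s\leq2\gamma(x)$. For $t\geq2s$, \eqref{eq:theta} gives $(u_1,b+t\theta)\geq\gamma(x)h(u_1)$, and so
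\[
\gamma(x+t\theta)\geq\gamma'(b+t\theta)\geq\gamma(x).
\]
For every $t$ we have $\gamma(x+t\theta)\geq\gamma(x)+t\ell(\theta)$. Hence \eqref{eq:drop} requires $s|\ell(\theta)|>\eps/12$. Then either $s>\eta^{-1/3}$ or $|\ell(\theta)|>\eps\eta^{1/3}/12$. By Markov's inequality, both events have probability $\lesssim\eta^{1/3}$.
\end{proof}

Introduce two cutoff functions, both with Lipschitz constant $\lesssim1$:
\[
\beta(b)=\sat\Bigl(\frac{2\delta(b)}\eps-1\Bigr),\qquad\zeta(b)=\sat\Bigl(\frac{\gamma'(b)-1}\eps-1\Bigr).
\]
Here $\zeta=0$ for $\gamma'\leq1+\eps$ and $\zeta=1$ for $\gamma'\geq1+2\eps$. The function $\beta$ vanishes near $b$ unless $\delta(b)\geq\eps/2$. If $\beta(b)<1$, then $\delta(b)<\eps$, and therefore
\begin{equation}\label{eq:good}
\beta(b)<1,\quad x'\in b+Y,\quad\gamma(x')\geq1+\eps\quad\Longrightarrow\quad(x'+\R_+\theta)\cap K=\emptyset .
\end{equation}

\subsection{Moving the blocked agents aside}

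\noindent An agent whose fiber passes through or near $K$ can be pushed out of the box $Q$ within its fiber.

\begin{lemma}\label{le:inflate}
There is a map $x\mapsto\hat y$ from $2K$ to $Y$, with Euclidean Lipschitz constant $\lesssim1$ and $\|\hat y\|\lesssim1$, that has the following property. If $x=b+y$ satisfies $\gamma(x)=1+4\eps$ and $\gamma'(b)\leq1+2\eps$, then $\|\hat y\|>6$ and $\gamma\geq1+4\eps$ on the segment $[x,b+\hat y]$.
\end{lemma}

\begin{proof}
For $m=0$ the statement is trivial, since $\gamma=\gamma'$. Otherwise, for $b\in2K'$, let $q(b)$ be the barycenter of the weight
\[
\omega_b(y)=\bigl(\gamma'(b)+\eps-\gamma(b+y)\bigr)_+
\]
on $Y$. By Lemma \ref{le:gauge}, this weight is supported in $3Q$ and has Lipschitz constant $\lesssim1$ in $b$. It is at least $\eps/2$ on a translate of $D^{-C}Q$, so $\operatorname{vol}Q\lesssim\int\omega_b$. It follows that $\|q(b)\|\leq3$ and $\|q(b)-q(b')\|\lesssim|b-b'|$. Convexity of $\gamma$ gives $\gamma(b+q(b))\leq\gamma'(b)+\eps$.

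Set $\hat y=y+\Lambda(y-q(b))$ for a number $\Lambda>0$. For $x$ as in the statement, $\gamma(b+q(b))\leq1+3\eps$. By convexity,
\[
\gamma\bigl(x+t(y-q(b))\bigr)\geq1+4\eps+t\eps\quad\text{for }t\geq0 .
\]
In particular $\Lambda\eps\leq\gamma(b+\hat y)\lesssim\|\hat y\|+2$. Some $\Lambda\lesssim1$ hence ensures $\|\hat y\|>6$.
\end{proof}

The remaining agents have $b\notin K'$. If there are three thin directions, we move these agents by a puncture in $Y$. If there are fewer, we let them slide along supporting hyperplanes of $K'$.

\begin{proposition}\label{prop:F}
There is a random map $F$, defined on a subset of $2K$, with the following properties.
\begin{enumerate}
\item[(i)] Given a segment in $\inte2K$, almost surely $F$ is defined and locally Lipschitz near it.
\item[(ii)] $\Ex(\Lip F(x))^2\lesssim\eta^{1/6}$ for every $x\in\inte2K$.
\item[(iii)] If $\gamma(x)=1+4\eps$ and $F(x)$ is defined, then the segment $[x,x+F(x)]$ and the ray $x+F(x)+\R_+\theta$ miss $\inte K$.
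\end{enumerate}
\end{proposition}

\begin{proof}[Proof for $m=3$]
Use the motion $\Phi$ in the space $Y$, with $(e_1,e_2,e_3)=(f_2,f_1,f_0)$, unit of length $Dr_1$, and $W=r_2/r_1$. In these units $Q=R\times[-r_0/r_1,r_0/r_1]$, so every point outside of $6Q$ is free for $Q$. Take $H=2+\sup\|\hat y\|\lesssim1$. Draw $p$ uniformly from $P$, independently of $\theta$, and define
\[
F(x)=\beta(b)\bigl(\Phi_{3\zeta(b)}(\hat y)-y\bigr)\in Y
\]
wherever $\pi\hat y\neq p$.

(i) The image of a segment under $x\mapsto\pi\hat y$ is a Lipschitz curve. It has area zero, so it almost surely misses $p$.

(ii) In the original units, the length $W$ equals $Dr_2\lesssim1$. Lemmas \ref{le:cost} and \ref{le:inflate} therefore give
\[
\Lip F(x)\lesssim\bigl(1+\kappa_{3\zeta(b)}(|\pi\hat y-p|_\infty)\bigr)\mathbf 1_{\{\delta(b)\geq\eps/2\}} .
\]
Neither $\zeta(b)$ nor $\hat y$ is random. The mean of $\kappa^2$ over $p$ is thus at most $64W/(2W)=32$. The indicator depends only on $\theta$, so Lemma \ref{le:rare} gives $\Ex(\Lip F(x))^2\lesssim\eta^{1/3}$.

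(iii) If $\gamma'(b)\leq1+\eps$, then $\zeta(b)=0$ and the segment lies in $[x,b+\hat y]$. Otherwise $\gamma\geq\gamma'(b)>1+\eps$ on all of $b+Y$. In both cases $\gamma\geq1+\eps$ on the segment.

If $\beta(b)<1$, then the ray misses $K$ by \eqref{eq:good}. If $\beta(b)=1$, then the $Y$-component along the ray is the constant $\Phi_{3\zeta(b)}(\hat y)$. For $\gamma'(b)\leq1+2\eps$ the point $\hat y$ is free, and for larger $\gamma'(b)$ we have $\zeta(b)=1$. By Lemma \ref{le:safe}, this component lies outside of $\inte Q$ in both cases. The ray therefore misses $\inte K$.
\end{proof}

\begin{proof}[Proof for $m<3$]
Now $(\cdot,\cdot)$ is the Euclidean inner product. Let $b\in2K'\setminus K'$, and let $n=n(b)$ be the unit vector that points to $b$ from its nearest point in $K'$. Define
\[
w=\theta-\langle\theta,n\rangle n,\qquad s_a=1+2h(u_a)-\langle u_a,b\rangle,\qquad\frac1T=\max_a\frac{\langle u_a,w\rangle}{s_a}.
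\]
We have $s_a\geq1$, and $s_a$ has mean $3$ before conditioning. After conditioning it follows that $s_a\leq3d^2$. Since $\sum_a\xi_a\langle u_a,w\rangle=|w|^2$,
\begin{equation}\label{eq:T}
0<T\leq6kd^2/|w|^2\quad\text{if }w\neq0 .
\end{equation}
Set
\[
F(x)=\beta(b)\bigl(\hat y-y+\zeta(b)\,T\,\langle\theta,n\rangle_-\,n\bigr).
\]
The last term is read as zero if $\gamma'(b)<1+\eps$. For other $b$, the map is defined when $w\neq0$.

(i) Where $\gamma'\geq1+\eps$, the distance to $K'$ is at least $\eps/5$, so $\Lip n\lesssim1$. Along this part of a segment, the lines $\R n(b)$ sweep out a set of Hausdorff dimension at most two. The Gram matrix of the $u_a$ is within $1/4$ of $I$ in operator norm. Given the $u_a$, the vector $\theta$ hence has a density on their $k$-dimensional span, bounded in terms of $k$. So almost surely $w\neq0$ along that part of the segment.

(ii) If $\gamma'(b)<1+\eps$, the claim follows from Lemmas \ref{le:rare} and \ref{le:inflate}. Otherwise $\Lip(1/T)\lesssim1$, so $\Lip T\lesssim T^2$ and
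\begin{equation}\label{eq:LipF}
\Lip F(x)\lesssim(1+T)^2\,\mathbf 1_{\{\delta(b)\geq\eps/2\}} .
\end{equation}
We bound the tail of $T$, writing $C_k$ for constants that depend only on $k$. Suppose that some index $a$ has $|\langle u_a,n\rangle|\leq1/(8k)$ and $s_a\leq t/4$. Then $\langle u_a,w\rangle\geq1/4$ by \eqref{eq:theta}, so $T\leq t$. The $u_a$ are independent before conditioning, and hence
\[
\Pb(T>t)\leq2(64k^2\eta+12/t)^k\leq C_k(\eta^k+t^{-k}).
\]
Since $\eta\leq2/D_1=2d^{-1/A^3}$, we have $\eta^k\leq2^kd^{-40}$. Thus $\Pb(T>t)\leq C_kt^{-9}$ for $1\leq t\leq d^4$.

For larger $t$, note that $|w|$ is the distance from $\theta$ to the line $\R n$. The density bound and $|\theta|\leq2k$ give $\Pb(|w|\leq\alpha)\leq C_k\alpha^{k-1}$. By \eqref{eq:T}, for $t\geq d^4$,
\[
\Pb(T>t)\leq C_k(d^2/t)^{(k-1)/2}\leq C_kt^{-(k-1)/4}\leq C_kt^{-9}.
\]
Therefore $\Ex(1+T)^8\leq C_k\lesssim1$. The claim follows from \eqref{eq:LipF}, Lemma \ref{le:rare}, and the Cauchy--Schwarz inequality.

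(iii) Suppose that $\gamma'(b)\leq1+\eps$. Then the segment lies in $[x,b+\hat y]$, where $\gamma\geq1+4\eps$. The ray misses $K$ by \eqref{eq:good} if $\beta(b)<1$, and because $\|\hat y\|>6$ if $\beta(b)=1$.

Suppose instead that $\gamma'(b)>1+\eps$. The $X$-component moves from $b$ to $b+\lambda n$ for some $\lambda\geq0$. It stays outside of $K'$, so the segment misses $K$. There are three cases for the ray.
\begin{itemize}
\item Let $\beta(b)<1$. Then \eqref{eq:good} applies to all of $b+Y$, so $b+\R_+\theta$ misses $K'$. If $b+\lambda n+t\theta$ were in $K'$, then a convex combination of it with the nearest point of $K'$ to $b$ would lie on $b+\R_+\theta$. This is impossible.
\item Let $\beta(b)=1$ and $\gamma'(b)\leq1+2\eps$. Then the $Y$-component along the ray is $\hat y\notin Q$.
\item Let $\beta(b)=\zeta(b)=1$. If $\langle\theta,n\rangle\geq0$, the projected ray stays beyond the supporting hyperplane of $K'$ with normal $n$. If not, it stays there until time $T$, when it is at $b+Tw$. For the index $a$ that attains the maximum defining $1/T$, we have $\langle u_a,b+Tw\rangle=1+2h(u_a)>h(u_a)$. By \eqref{eq:theta}, it remains beyond the supporting hyperplane with normal $u_a$ from then on.\qedhere
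\end{itemize}
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
By Proposition \ref{prop:F}(ii), there is an integer $A_0$, independent of $A$, such that $\Ex(\Lip F)^2\leq D^{A_0}\eta^{1/6}$ on $\inte2K$. Fix $A=6(A_0+3)$. For $d$ larger than an absolute constant $d_0$,
\[
\Ex(\Lip F)^2\leq2D^{-3}\leq\eps^2 .
\]

Given $\x\in\M^N\setminus\Con$, dilate it continuously to $\x'=(1+4\eps)\x$. The chords of $\x'$ lie in $\inte2K$. By Proposition \ref{prop:F}(i), \eqref{eq:chord}, and Fubini's theorem, $\Ex V(F(\x'))\leq\eps^2V(\x')$. Fix an outcome for which $F(\x')$ is defined and $V(F(\x'))\leq\eps^2V(\x')$. Then
\[
V(\x'+tF(\x'))\leq(1+\eps)^2(1+4\eps)^2V(\x)\quad\text{for }0\leq t\leq1 .
\]
Proposition \ref{prop:F}(iii) shows that Lemma \ref{le:ext} applies to this path. Hence $B_d\leq1+Cd^{-c}$ with $c=A^{-4}$ for $d>d_0$. For $3\leq d\leq d_0$, the same bound follows from Proposition \ref{prop:const} after increasing $C$.
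\end{proof}

\end{document}
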